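# Exact approach of the disorder-averaged information to its ceiling in a two-layer network with Gaussian weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Prete and Treves studied the information that $M$ threshold-linear units, driven through random weights by $N$ noisy inputs, carry about a continuous+discrete stimulus. Their replica calculation describes the initial rise of the information and leaves its saturation open. We determine the exact exponential rate of saturation of the disorder-averaged information about the discrete variable, as $N\to\infty$ with $M/N$ fixed. We assume independent Gaussian input noise, full connectivity with Gaussian weights, and output units whose log-likelihood is concave with bounded curvature. Noisy threshold-linear units belong to this class, and no parameter needs to be small. The main result concerns an ideal observer who must discriminate two input patterns. The exponent of its error probability, averaged over the weights, is given by the dominant solution of replica symmetric saddle point equations, in which a single replica is split into two real fractions, one for each pattern. For a typical fixed network, the result gives only a lower bound on the error exponent.

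## I. Introduction

When the information that neurons carry about a finite set of stimuli is plotted against the number of cells, the curve first rises linearly and then bends towards a ceiling, the entropy of the stimulus set. For cells that fluctuate independently, both ends of the curve are understood [2–4]. In particular, Kang and Sompolinsky [3] related the exponential decay of the missing information to the Chernoff distance [5] between the two most similar stimuli. One synapse downstream, however, the cells are no longer independent, because they inherit the noise of the same inputs.

Del Prete and Treves [1] introduced a basic model of this situation. Gaussian input units, tuned to an angle and to a discrete label, drive threshold-linear output units through random weights. Their replica symmetric calculation retains the term of the input information that is linear in $N$. They noted that it cannot describe the approach to the ceiling, and left this problem open. At what rate does the output information saturate? Can replica symmetry describe that regime at all?

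The missing information is exponentially small, so it is invisible to formulas for the information per unit. It is set by rare events in which two likelihoods, each an $N$-dimensional integral over the input noise, become equal. Chernoff's theorem does not apply, because these likelihoods do not factorize over the output units.

We solve the problem for the information averaged over the disorder, which is the quantity defined in [1]. The network is fully connected, and the output units satisfy the log-concavity assumption (U) below.

- Theorem 1 gives the exponential rate of a general class of disorder-averaged functions of several likelihoods.
- Theorem 2 gives the exponent of the averaged error in discriminating two patterns. It is minus the largest saddle point value of the explicit function (12), with $n$ replicas for one pattern and $1-n$ for the other. The saddle point is stationary in $n$ as well.
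- Theorem 3 gives the rate at which the information about the label reaches its ceiling when the angle is unknown.

These statements hold for all positive noise levels, all thresholds and all ratios $M/N$. The proof uses no analytic continuation in the number of replicas. We compute the weight of each saddle point by an exact change of variables, and then show by a cavity argument that nothing else contributes.

## II. The model

The firing rates of the input units are $\eta=\mu+\sigma\zeta$, where $\sigma>0$, $\zeta$ is a standard Gaussian vector in $\mathbb R^N$, and $\mu$ is the mean pattern evoked by the stimulus. In Sections III and IV the patterns are deterministic. In Section V we take, as in [1],

$$\mu_j(\vartheta,s)=\varepsilon_s^j\,\eta^0\cos^{2\kappa}\!\Big(\frac{\vartheta-\vartheta_j^0}{2}\Big)+(1-\varepsilon_s^j)\,\eta^f. \tag{1}$$

Here $\kappa\ge0$ is an integer. The angle $\vartheta$ and the label $s\in\{1,\dots,K\}$ are independent and uniform. The quenched variables are all independent: the $\vartheta_j^0$ are uniform angles, and the $\varepsilon_s^j$ have a common law on $[0,1]$.

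The weights $J_{ij}$, $i\le M$, $j\le N$, are independent $\mathcal N(0,1/N)$ variables, and $M/N\to r\in(0,\infty)$. In the notation of [1], this is $c=1$ and $C\sigma_J^2=1$. Given $z=J\eta$, the outputs $\xi_i$ are independent, with laws $p_{z_i}$. We make one assumption on these laws.

**(U)** The law $p_z$ is not constant in $z$. It has a density $e^{u(\xi,z)}$ with respect to $p_0$, where $u(\xi,0)=0$ and $u(\xi,\cdot)$ is twice continuously differentiable with $-L\le u''\le0$.

The threshold-linear unit

$$\xi_i=[\xi^0+z_i+\sigma_\delta\delta_i]^+,\qquad \delta_i\sim\mathcal N(0,1), \tag{2}$$

satisfies (U) with $L=\sigma_\delta^{-2}$ whenever $\sigma_\delta>0$. Noisy linear units, and binary units with probit or logistic noise, also satisfy (U).

We write $\mathbb E$ for the average over $J$ and over an independent $\xi\sim p_0^{\otimes M}$. The likelihood of a pattern $h\in\mathbb R^N$ is

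$$Z(h)=E_\zeta\exp\sum_i u\big(\xi_i,(J(h+\sigma\zeta))_i\big).$$

An ideal observer, who knows $J$ and must decide between two equally likely patterns, has the averaged error probability

$$P_{\rm err}(\mu_1,\mu_2)=\tfrac12\,\mathbb E\min\{Z(\mu_1),Z(\mu_2)\}.$$

We treat a more general quantity. Fix $k$, and call $f:\mathbb R^k\to\mathbb R$ *admissible* if it is nondecreasing in each argument and $f(x_1+t,\dots,x_k+t)=f(x)+t$. Such an $f$ is 1-Lipschitz in the maximum norm. For an $N\times k$ matrix $h$ with columns $h_a$, put

$$\Lambda_h=\frac{h^Th}{N},\qquad \hat F_a=\frac{\ln Z(h_a)}N,\qquad W=e^{Nf(\hat F)},\qquad \Xi_f(h)=\mathbb E\,W. \tag{3}$$

The choice $f=\min$ with $k=2$ gives $2P_{\rm err}$. In proofs we may assume $f(0)=0$, so that $\min_aZ(h_a)\le W\le\max_aZ(h_a)$.

Information is measured in nats, and $C$ denotes constants independent of $N$. We use the following standard facts [6]. Suppose that a law $\rho$ has density $e^{-U}$ with $\sigma^{-2}I\preceq\nabla^2U\preceq bI$. Then its covariance lies between $b^{-1}I$ and $\sigma^2I$. It satisfies the Poincaré and subgaussian concentration inequalities with constant $\sigma^2$. Finally, the transport and log-Sobolev inequalities bound the quadratic Wasserstein distance to any other law $\rho'$:

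$$\mathcal W_2(\rho',\rho)^2\le\sigma^4\int\Big|\nabla\ln\frac{d\rho'}{d\rho}\Big|^2d\rho'. \tag{4}$$

## III. Analytical estimation of the likelihood

### A. A priori bounds

Throughout, $|h_a|/\sqrt N$ is bounded by a fixed constant. The *posterior* for $h_a$ is the law of $\eta$ given $J$ and $\xi$ when $\mu=h_a$. Define the event

$$\mathcal G=\Big\{\|J\|\le b,\ \ \sum_iu'(\xi_i,0)^2\le b^2N\Big\}.$$

**Lemma 1.** *For large $N$ the following hold.*

*(i) For each $R$, one can choose $b$ so that $\mathbb E[Z(h_a);\mathcal G^c]\le e^{-RN}$.*

*(ii) On $\mathcal G$, the posterior mean has norm at most $C\sqrt N$, and the posterior covariance lies between $C^{-1}I$ and $\sigma^2I$. Moreover $|\ln Z|\le CN$, and $\ln Z$ is $C\sqrt N$-Lipschitz in the pattern.*

*(iii) $\Xi_f(h)\ge e^{-CN}$. For large $b$, the event $\mathcal G^c$ contributes a fraction at most $e^{-N}$ of $\Xi_f(h)$, and*

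$$|\ln\Xi_f(h)-\ln\Xi_f(h')|\le C\sqrt N\max_a|h_a-h'_a|+1. \tag{5}$$

*The constants do not depend on $f$, and depend on $r$ only through an upper bound.*

*Proof.* Integrating the exponential of $u(\xi,z+t)\ge u(\xi,z)+tu'(\xi,z)-Lt^2/2$ gives $\int e^{tu'(\xi,z)}p_z(d\xi)\le e^{Lt^2/2}$. Weighting $\mathbb E$ by $Z(h_a)$ makes $\xi$ a true response to $h_a$. The variables $u'(\xi_i,z_i)$ are then conditionally independent and subgaussian. Since $|u'(\xi_i,0)|\le|u'(\xi_i,z_i)|+L|z_i|$, the Gaussian tail bounds for $\|J\|$ and $|\eta|$ give (i).

On $\mathcal G$, the negative log-density of the posterior has Hessian between $\sigma^{-2}I$ and $(\sigma^{-2}+Lb^2)I$, and its gradient at the origin has norm at most $C\sqrt N$. This bounds the covariance and the mean $\bar m$. The Lipschitz bound follows from $\nabla\ln Z(h_a)=(\bar m-h_a)/\sigma^2$. The bound on $|\ln Z|$ follows from Jensen's inequality and $-Lz^2/2\le u(\xi,z)-u'(\xi,0)z\le0$. This proves (ii).

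Apply (ii) with a value of $b$ for which $\mathcal G$ has probability at least $1/2$ under $\mathbb E$. This gives $\Xi_f\ge e^{-CN}$. The rest of (iii) follows from (i), with $R$ large, and from (ii). ∎

By rotation invariance, $\Xi_f(h)$ depends only on $\Lambda_h$. By (5), $N^{-1}\ln\Xi_f$ is asymptotically equicontinuous in $\Lambda_h$.

Fix $\Lambda\succ0$, and let $\mathcal S(\delta)$ be the set of $h$ for which all entries of $\Lambda_h-\Lambda$ are at most $\delta$ in absolute value. If $N^{-1/4}\le\delta_N\to0$, the volume of $\mathcal S(\delta_N)$ is $\det(2\pi e\Lambda)^{N/2}e^{o(N)}$, by comparison with independent $\mathcal N(0,\Lambda)$ rows. Hence, whenever $\Lambda_\mu\to\Lambda$,

$$\int_{\mathcal S(\delta_N)}\Xi_f(h)\,dh=\det(2\pi e\Lambda)^{N/2}\,\Xi_f(\mu)\,e^{o(N)}. \tag{6}$$

### B. An inequality for a single unit

Let $\gamma_V$ be the density of $\mathcal N(0,V)$. Call a $C^2$ function $\varphi$ with $-L\le\varphi''\le0$ *centred at variance $V$* if $e^\varphi\gamma_V$ is a probability density with mean zero. We write the variance of this density as $vV$, where $0<v\le1$.

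**Lemma 2.** *If $\varphi$ is centred at variance $V$, then for all $y\in\mathbb R$ and $t>0$,*

$$\int e^{\varphi(x)}\gamma_{t^2V}(x-y)\,dx\le t^{\,v-1}.$$

*Proof.* Rescale so that $V=1$, and call the integral $\mathcal Z$. Let $E$ denote the average under $\rho=e^\varphi\gamma_1$. Let $T$ be the increasing map that transports $\rho$ to $e^{\varphi(x)}\gamma_{t^2}(x-y)/\mathcal Z$. Both potentials have second derivatives bounded above and below by positive constants. Thus $T$ is bi-Lipschitz [7], which justifies the integrations by parts below. The change of variables formula reads

$$\ln(t\mathcal Z)=\varphi(T)-\varphi(x)+\frac{x^2}2-\frac{(T-y)^2}{2t^2}+\ln T'. \tag{7}$$

Put $a=E[xT]/v$. Concavity and integration by parts give

$$E[\varphi(T)-\varphi(x)]\le E[\varphi'(x)(T-x)]=av-v-E[T'-1].$$

Since $Ex=0$, the Cauchy–Schwarz inequality gives $E(T-y)^2\ge a^2v$.

Next let $w(x)=\rho(x)^{-1}\int_x^\infty x'\rho(x')\,dx'\ge0$. Then $Ew=v$ and $E[wT']=av$. Also $(1-w)\rho=-\int_x^\infty\varphi'\rho\ge0$, because $\varphi'$ is nonincreasing and $E\varphi'=Ex=0$. By Jensen's inequality,

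$$E[T'-1-\ln T']\ge E[w\,(T'-1-\ln T')]\ge v(a-1-\ln a).$$

Averaging (7) and inserting these three bounds, we obtain

$$\ln(t\mathcal Z)\le v\Big(\frac12+\ln a-\frac{a^2}{2t^2}\Big)\le v\ln t.\qquad∎$$

### C. A population of centred units

Define

$$A(V)=\frac12\Big(1-\frac V{\sigma^2}+\ln\frac V{\sigma^2}\Big).$$

The next estimate fails with a probability smaller than any exponential. It can therefore be used inside the rare events that produce errors.

**Lemma 3.** *Fix $V\in(0,\sigma^2]$. For each $N$, let $\varphi_1,\dots,\varphi_M$ be deterministic and centred at variance $V$, and suppose that*

$$\beta_N:=\frac1N\sum_i(1-v_i)\longrightarrow\beta:=1-\frac V{\sigma^2}.$$

*Let $\Pi$ be a deterministic orthogonal projection of rank $N-k$. Let $J=J_0+\tilde J\Pi$, where $J_0$ is deterministic, $J_0\Pi=0$, $\|J_0\|\le C$, and $\tilde J$ has independent $\mathcal N(0,1/N)$ entries. Put*

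$$Z^\circ=E_x\exp\sum_i\varphi_i((Jx)_i),\qquad x\sim\mathcal N(0,\sigma^2I_N).$$

*Then $E(Z^\circ)^\ell\le e^{\ell NA(V)+o(N)}$ for every positive integer $\ell$. For all $\epsilon,R>0$ and large $N$,*

$$\Pr\big(|N^{-1}\ln Z^\circ-A(V)|>\epsilon\big)\le e^{-RN}.$$

The sequence of systems is arbitrary. The estimates are therefore uniform over any family in which $\beta_N\to\beta$ uniformly and $\|J_0\|$ is bounded.

*Proof.* Fix replicas $x^1,\dots,x^\ell$, and let $\Gamma_{ll'}=\Pi x^l\cdot\Pi x^{l'}/(NV)$. For each $i$, the vector $((Jx^l)_i)_{l\le\ell}$ is Gaussian with covariance $V\Gamma$. Integrate its coordinates one at a time, from last to first, using Lemma 2. That bound does not depend on the conditional means, and the conditional variances multiply to $\det(V\Gamma)$. Since the rows are independent,

$$E(Z^\circ)^\ell\le E_x(\det\Gamma)^{-N\beta_N/2}.$$

By Gram–Schmidt orthogonalization, $\det\Gamma$ is a product of independent variables $\sigma^2\chi^2_{N-k-l+1}/(NV)$, $l\le\ell$. Since $\beta<1$, the required negative moments are finite. By Stirling's formula each has exponential rate

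$$\frac\beta2\ln\frac V{\sigma^2}+\frac{1-\beta}2\ln(1-\beta)+\frac\beta2=A(V).$$

This proves the moment bound. Markov's inequality with large $\ell$ gives the upper tail.

For the lower tail, let $Z_*$ be the part of the $\ell$-fold integral $(Z^\circ)^\ell$ that comes from

$$\mathcal X=\{\|\Gamma-I\|\le N^{-1/4},\ \ |x^l-\Pi x^l|\le1\ \text{for all } l\}.$$

Comparison with Gaussian vectors of variance $V$ shows that $\mathcal X$ has measure $e^{\ell NA(V)+o(N)}$. On $\mathcal X$, the mean vectors $y_i=((J_0x^l)_i)_l$ satisfy $\sum_i|y_i|^2\le C\ell$.

The average of the factor of row $i$ equals the average, under $(e^{\varphi_i}\gamma_V)^{\otimes\ell}$, of the density ratio of $\mathcal N(y_i,V\Gamma)$ to $\mathcal N(0,VI)$. By Jensen's inequality it is at least $\exp[-C_\ell(N^{-1/4}+|y_i|^2)]$. Hence $EZ_*\ge e^{\ell NA(V)-o(N)}$. As $EZ_*^2\le E(Z^\circ)^{2\ell}$, the Paley–Zygmund inequality gives

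$$\Pr\big(Z_*\ge e^{\ell NA(V)-o(N)}\big)\ge e^{-o(N)}.$$

Now apply Gaussian concentration. Outside an event of probability $e^{-2RN+o(N)}$, we have $\|J\|\le C_R$, and $\tilde J$ is within Frobenius distance $2\sqrt R$ of a matrix $\tilde J'$ for which this lower bound on $Z_*$ holds. Put $J'=J_0+\tilde J'\Pi$. The replicas in $\mathcal X$ are nearly orthogonal, so

$$\sum_l|(J-J')x^l|^2\le 4R\,NV\|\Gamma\|\le8RVN .$$

The derivative $\varphi_i'$ is $L$-Lipschitz and has mean zero under $e^{\varphi_i}\gamma_V$, so $|\varphi_i'(z)|\le L(|z|+\sqrt V)$. By Cauchy–Schwarz, replacing $J'$ with $J$ changes the exponent of the integrand by at most $C_R\sqrt\ell\,N$ on $\mathcal X$, with $C_R$ independent of $\ell$. Therefore

$$N^{-1}\ln Z^\circ\ge A(V)-C_R/\sqrt\ell-o(1).$$

Taking $\ell$ large completes the proof. ∎

## IV. Replica symmetric solution

### A. The saddle point equations

For a single unit, define

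$$\psi(\xi,\omega,V)=\ln\int e^{u(\xi,z)}\gamma_V(z-\omega)\,dz,\qquad g=\partial_\omega\psi,\qquad c=-\partial_\omega^2\psi .$$

Under the *local law* $e^{u(\xi,z)-\psi}\gamma_V(z-\omega)\,dz$, integration by parts gives

$$\langle z\rangle=\omega+Vg,\qquad\langle u'\rangle=g,\qquad {\rm Cov}(z,u')=-Vc,\qquad {\rm Var}(z)=vV, \tag{8}$$

where $v=1-Vc\in[(1+LV)^{-1},1]$. For $V$ in a compact subset of $(0,\infty)$, the third central moment of this law is bounded. Hence $g$ and $c$ are Lipschitz in $\omega$, uniformly in $\xi$. Also $g^2+|\psi|\le C(1+\omega^2+u'(\xi,0)^2)$.

Fix $\Lambda\succ0$. The order parameters are $\theta=(n,V,P,Q)$, where:

- the replica numbers $n_a\ge0$ sum to one, and $V_a\in(0,\sigma^2]$;
- $P$ and $Q$ are $k\times k$ matrices, $Q$ is symmetric, and $Q^\perp:=Q-P^T\Lambda^{-1}P\succeq0$.

In matrix products, $n$, $V$ and the vector $\lambda$ below are read as diagonal matrices. For $\omega\in\mathbb R^k$ write $\psi_a=\psi(\xi,\omega_a,V_a)$, and similarly $g_a$ and $c_a$. Define

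$$B=E_{\omega\sim\mathcal N(0,Q)}\int p_0(d\xi)\,e^{\sum_an_a\psi_a}. \tag{9}$$

Let $\nu_\theta$, or $\nu$, be the law of $(\xi,\omega)$ obtained by normalizing this integrand, and put

$$G_{ab}=r\,\nu(g_ag_b),\qquad\lambda_a=r\,\nu(c_a),\qquad H=V^{-1}-nG .$$

The integrand in (9) is at most $\sum_ae^{\psi_a}$. Each $e^{\psi_a}$ is the density of a law under which $\omega$ and $u'(\xi,0)$ are subgaussian. It follows that all the averages we use are finite and continuous in $\theta$.

We call $\theta$ a *saddle point* if

$$V^{-1}=\sigma^{-2}I+\lambda,\qquad\sigma^2PH=\Lambda,\qquad\sigma^2QH=P^T+\sigma^2VG. \tag{10}$$

With $d_a=Q_{aa}-2P_{aa}+\Lambda_{aa}$, set

$$F_a=r\,\nu(\psi_a)+\frac{V_aG_{aa}}2+A(V_a)-\frac{d_a}{2\sigma^2}, \tag{11}$$

$$\Psi=r\ln B+\sum_an_a\Big[A(V_a)-\frac{d_a}{2\sigma^2}\Big]+\frac12\ln\det\big(I+nV^{-1}Q^\perp\big). \tag{12}$$

The function $\Psi$ is the replica symmetric expression for $n_a$ replicas of pattern $a$. When $0<n_a<1$, differentiation shows that (10) expresses its stationarity in $V$, $P$ and $Q$. At a saddle point, $F_a=\partial\Psi/\partial n_a$. The proofs use only (10)–(12).

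We record some consequences of (10). The matrices $P$ and $H$ are invertible, and so $Q\succ0$. Moreover

$$Q^\perp=VGH^{-1},\qquad I+nV^{-1}Q^\perp=(HV)^{-1}. \tag{13}$$

We also have $G\succ0$. Indeed, a linear relation among the $g_a$ would make one of them constant in $\omega_a$, so that $c=0$. By (8) the monotone function $u'$ would then be constant in $z$. Normalization of $p_z$ would force $u=0$, contrary to (U).

Finally, extend $\nu$ to a variable $\chi\in\mathbb R^k$, by starting in (9) from a Gaussian pair with ${\rm Cov}(\chi)=\Lambda$ and ${\rm Cov}(\chi,\omega)=P$. For every $\theta$, Gaussian integration by parts gives

$$r\,\nu(\omega g^T)=Q(nG-\lambda),\qquad r\,\nu(\chi g^T)=P(nG-\lambda). \tag{14}$$

### B. The weight of a saddle point

Fix a saddle point $\theta$. For each $a$ and $\xi$, the map $\omega\mapsto z=\omega+V_ag$ is an increasing bijection with derivative $v$. We may therefore regard $\omega_a$, $g_a$, $c_a$ and $\psi_a$ as functions of $(\xi,z)$. Then $-\partial_zg_a=c_a/v_a\in[0,L]$.

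Given $(h,J,\xi)$, define $m_a\in\mathbb R^N$ by the equations of Thouless–Anderson–Palmer type [8]

$$h_a=m_a-\sigma^2J^Tg_a(\xi,Jm_a), \tag{15}$$

where $g_a$ acts unit by unit. The right side is a gradient in $m_a$, and its Jacobian

$$\mathcal J_a=I+\sigma^2J^T{\rm diag}(c_{ia}/v_{ia})\,J$$

satisfies $\mathcal J_a\succeq I$. Thus $m_a\mapsto h_a$ is a diffeomorphism of $\mathbb R^N$ with a 1-Lipschitz inverse.

Let $\mathcal E(\theta,\delta)$ be the set of $(h,J,\xi)$ for which the following hold entrywise, to within $\delta$:

1. $\Lambda_h$ equals $\Lambda$;
2. $m^Tm/N$ equals $Q$;
3. the averages over the $M$ units of $\omega\omega^T$, $\omega g^T$, $gg^T$, $c_a$ and $\psi_a$, evaluated at $z=Jm$, equal their $\nu$-averages.

**Proposition 1.** *If $\delta_N\to0$ sufficiently slowly, then for every admissible $f$,*

$$\int\mathbb E[W;\mathcal E(\theta,\delta_N)]\,dh=\det(2\pi e\Lambda)^{N/2}\,e^{N[\Psi+f(F)-n\cdot F]+o(N)}. \tag{16}$$

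*For all $\epsilon,R>0$, the part of the integral where $|\hat F-F|>\epsilon$ is at most $e^{-RN}$ for large $N$. By monotonicity in $\delta$, both upper bounds hold for every sequence $\delta_N\to0$.*

*Proof.* Change variables from $h$ to $m$, which introduces the factor $\prod_a\det\mathcal J_a$. For fixed $m$, the rows of $z=Jm$ are independent $\mathcal N(0,m^Tm/N)$ vectors. Conditionally on $z$,

$$J=z(m^Tm)^{-1}m^T+\tilde J\Pi,$$

where $\Pi$ projects onto the orthogonal complement of the columns of $m$. Conditions 2 and 3 involve only $(m,z,\xi)$, and they bound the norm of the first term. By (15), (14) and (10), they also imply

$$\frac{m^Th}N=\frac{m^Tm-\sigma^2z^Tg}{N}\longrightarrow Q-\sigma^2\big[Q(nG-\lambda)+VG\big]=P^T. \tag{17}$$

*The likelihoods.* Substitute $\eta=m_a+x$ in $Z(h_a)$ and use (15). This gives the exact identity

$$\ln Z(h_a)=\sum_i\Big(\psi_{ia}+\frac{V_ag_{ia}^2}2\Big)-\frac{|m_a-h_a|^2}{2\sigma^2}+\ln Z_a^\circ, \tag{18}$$

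where $Z_a^\circ$ is the integral of Lemma 3 with

$$\varphi_i(t)=u(\xi_i,z_{ia}+t)-g_{ia}t-\psi_{ia}-V_ag_{ia}^2/2 .$$

The density $e^{\varphi_i}\gamma_{V_a}$ is the local law shifted by its mean, so $\varphi_i$ is centred. Also

$$\frac1N\sum_i(1-v_{ia})\to V_a\lambda_a=1-V_a/\sigma^2 .$$

Lemma 3 therefore applies. By (17) and (18), $\hat F_a=F_a+o(1)$ on $\mathcal E$, outside an event of superexponentially small conditional probability.

*The Jacobians.* Apply Lemma 3 again, now with $\varphi_i(t)=-\frac12\ln v_{ia}-c_{ia}t^2/(2v_{ia})$. These functions are centred and have the same $v_{ia}$. The integral is Gaussian and equals $(\det\mathcal J_a\prod_iv_{ia})^{-1/2}$. Hence, with the same kind of exception,

$$\det\mathcal J_a=e^{-2NA(V_a)+o(N)}\prod_iv_{ia}^{-1}. \tag{19}$$

The exceptional events can be discarded. Indeed, $W\le e^{CN}\sum_aZ_a^\circ$ by (18), and $\det\mathcal J_a\le(1+\sigma^2L\|J\|_F^2/N)^N$. The integrand thus has conditional second moment at most $e^{CN}$, and the allowed $m$ fill a volume at most $e^{CN}$. By Cauchy–Schwarz, the exceptional contribution is smaller than any exponential. This proves the second assertion.

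We can now replace $W$ by $e^{Nf(F)}$. Besides this and the factor $e^{-2N\sum_aA(V_a)}$ from (19), three factors remain. We evaluate each to within $e^{o(N)}$.

*(a) The integral over $m$* gives $\det(2\pi eQ)^{N/2}$.

*(b) The integral over $(\xi,z)$.* Changing from $z$ to $\omega$ cancels the products of $v_{ia}^{-1}$ in (19). By condition 3 and (14), the Gaussian density of $z=\omega+Vg$ equals the $\mathcal N(0,Q)^{\otimes M}$ density of $\omega$ times

$$\exp\Big\{-N\,{\rm tr}\big[(nG-\lambda)V\big]-\frac N2{\rm tr}(Q^{-1}VGV)\Big\}.$$

Under $\nu^{\otimes M}$, condition 3 holds with probability tending to one. The remaining integral is therefore $\exp\{Nr[\ln B-\sum_an_a\nu(\psi_a)]\}$.

*(c) The conditional probability of condition 1.* Put $U=\Pi\tilde J^Tg$. In an orthonormal basis of the range of $\Pi$, its $N-k$ rows are independent Gaussian vectors with covariance $g^Tg/N\to G$. By (15) and (17),

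$$\Lambda_h=PQ^{-1}P^T+\sigma^4U^TU/N+o(1).$$

We thus need $\sigma^4U^TU/N$ to be close to $\Lambda^\perp:=\Lambda-PQ^{-1}P^T$. This matrix is positive semidefinite, being a Schur complement. By (10),

$$Q^{-1}P^T=\sigma^2(H-Q^{-1}VG),\qquad\text{and hence}\qquad\Lambda^\perp=\sigma^2PQ^{-1}VG .$$

In particular $\Lambda^\perp\succ0$. Changing the covariance of the rows to $\Lambda^\perp/\sigma^4$ shows that the required probability is

$$\exp\Big\{-\frac N2\big({\rm tr}\,S-k-\ln\det S\big)\Big\},\qquad S=\frac{\Lambda^\perp G^{-1}}{\sigma^4}=\frac{PQ^{-1}V}{\sigma^2}.$$

For the lower bound, we impose conditions 2 and 3 with the smaller tolerance $\delta_N^2$, and take $\delta_N\gg|M/N-r|$. The $o(1)$ error in $\Lambda_h$ is then small compared with $\delta_N$.

It remains to collect the factors. The expression for $Q^{-1}P^T$ and the second equation of (10) give

$${\rm tr}\,S=k-{\rm tr}(nGV)-{\rm tr}(Q^{-1}VGV),\qquad\det S=\frac{\det\Lambda\ \det(V/\sigma^2)^2}{\det Q\ \det(HV)} .$$

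The first equation of (10) gives $-2A(V_a)+\lambda_aV_a+\ln(V_a/\sigma^2)=0$. After dividing by $\det(2\pi e\Lambda)^{N/2}$, the total rate is therefore

$$f(F)+r\ln B-\sum_an_a\Big[r\,\nu(\psi_a)+\frac{V_aG_{aa}}2\Big]-\frac12\ln\det(HV).$$

By (11)–(13), this equals $f(F)+\Psi-n\cdot F$. ∎

### C. Only saddle points contribute

Let $f$ be admissible, with bounded and continuous second derivatives. Let $\mathbf P$ be the law of $(h,J,\xi)$ obtained by weighting $dh\otimes\mathbb E$ with $W\,\mathbf 1\{h\in\mathcal S(N^{-1/4})\}$ and normalizing.

**Proposition 2.** *Every subsequence has a further subsequence with the following property. There are a saddle point $\theta$, a vector $F^*$ with $\nabla f(F^*)=n$, and numbers $\delta_N\to0$, such that*

$$\mathbf P\big(\mathcal E(\theta,\delta_N),\ |\hat F-F^*|\le\delta_N\big)\ge1/N .$$

*The point $\theta$ lies in a compact set of order parameters that does not depend on $f$.*

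*Proof.* Let $\langle\cdot\rangle_a$ be the posterior average for $h_a$, and put $\bar m_a=\langle\eta\rangle_a$. Define random order parameters $\hat\theta$ by

$$\hat n=\nabla f(\hat F),\qquad\hat V_a=\frac{\langle|\eta-\bar m_a|^2\rangle_a}N,\qquad\hat P=\frac{h^T\bar m}N,\qquad\hat Q=\frac{\bar m^T\bar m}N .$$

By Lemma 1, $\mathbf P(\mathcal G)\to1$, and on $\mathcal G$ the pair $(\hat\theta,\hat F)$ stays in a compact set independent of $f$. When forming $\nu$ from random order parameters, we use $\Lambda_h$ in place of its limit $\Lambda$.

*Step 1: a law of large numbers.* Let $J_i$ be row $i$ of $J$, and put $z_i=J_i\eta$ and $u_i'=u'(\xi_i,z_i)$. Attach to unit $i$ the record

$$X_i=\big(\xi_i,\ J_ih_a,\ \langle z_i\rangle_a,\ \langle u_i'\rangle_a,\ {\rm Cov}_a(z_i,u_i')\big)_{a\le k}.$$

Its counterpart under $\nu_\theta$ is $X=(\xi,\chi_a,\omega_a+V_ag_a,g_a,-V_ac_a)_{a\le k}$.

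Consider a function $t(X)$ bounded by a polynomial in $u'(\xi,0)$ and the entries of $X$ other than $\xi$. Assume that it is continuous in those entries, uniformly when they and $u'(\xi,0)$ are bounded. We claim that

$$\frac1M\sum_it(X_i)-\nu_{\hat\theta}(t(X))\longrightarrow0\quad\text{in }\mathbf P\text{-probability}. \tag{20}$$

Remove units 1 and 2, and mark the quantities of the reduced system with a minus sign. Condition on $h$ and on the other units, and suppose that they satisfy $\mathcal G^-\supset\mathcal G$. All estimates below are uniform in this conditioning. Put

$$Y_a=\big\langle e^{u(\xi_1,J_1\eta)+u(\xi_2,J_2\eta)}\big\rangle_a^-,\qquad\omega_{ia}=J_i\bar m_a^- .$$

Relative to their law under $\mathbb E$, the variables $(J_i,\xi_i)_{i\le2}$ have conditional density proportional to $\Theta=W/W^-$. Admissibility and Taylor's formula give

$$\Theta\le\sum_aY_a,\qquad\ln\Theta=\sum_an_a^-\ln Y_a+O\Big(N^{-1}\sum_a\ln^2Y_a\Big). \tag{21}$$

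We first bound moments. Under the density $Y_a$, the two rows are Gaussian, and $\xi_1,\xi_2$ are responses to an input drawn from $\langle\cdot\rangle_a^-$. Hence the variables

$$|J_i|,\quad|J_ih|,\quad|\omega_i|,\quad|u'(\xi_i,0)|\qquad(i=1,2) \tag{22}$$

have bounded moments of all orders under each density $Y_a$.

By (4), the squared Wasserstein distance between the full and reduced posteriors is at most $\sigma^4\langle|u_1'J_1+u_2'J_2|^2\rangle_a^-$. This is bounded by a polynomial in (22). The same is therefore true of the entries of $X_1$ and $X_2$ other than $\xi_1,\xi_2$. It is also true of $|\ln Y_a|$, by Jensen's inequality in one direction and subgaussianity in the other. In particular the $Y_a$, and with them $\Theta$, are uniformly integrable under $\mathbb E$.

We next identify the limit. Let $\eta,\eta'$ be independent samples from a reduced posterior. By the Poincaré inequality, $|\eta-\bar m_a^-|^2/N$ concentrates at $V_a^-$, and $|\eta-\eta'|^2/N$ concentrates at $2V_a^-$. Expanding the square and averaging over the two Gaussian rows, we find for every $\tau\in\mathbb R^2$ that

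$$E_{J_1,J_2}\Big|\big\langle e^{{\rm i}(\tau_1J_1+\tau_2J_2)(\eta-\bar m_a^-)}\big\rangle_a^--e^{-V_a^-|\tau|^2/2}\Big|^2\longrightarrow0 .$$

Thus, in probability, the reduced posterior law of $(z_1-\omega_{1a},z_2-\omega_{2a})$ approaches $\mathcal N(0,V_a^-I_2)$.

When the variables (22) are bounded, this law is uniformly subgaussian. The integrands that define $Y_a$, $X_1$ and $X_2$ are then equicontinuous on compact sets and grow at most exponentially. Consequently

$$\ln Y_a-\psi(\xi_1,\omega_{1a},V_a^-)-\psi(\xi_2,\omega_{2a},V_a^-)\longrightarrow0$$

in probability, and the posterior entries of $X_1,X_2$ approach the values (8).

By (21) and uniform integrability, $\Theta$ approaches, in $L^1$, the product of two copies of the integrand in (9). Its mean approaches $B(\theta^-)^2$, which is bounded below. So $X_1$ and $X_2$ are asymptotically conditionally independent, each with the law of $X$ under $\nu_{\theta^-}$. The moment bounds carry this over to $t(X_1)$ and $t(X_2)$.

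The Wasserstein bound and the bound on $\ln Y_a$ also give $\hat\theta-\theta^-\to0$ in probability. Writing $\Delta_i=t(X_i)-\nu_{\hat\theta}(t(X))$, we conclude that $\mathbf E[\Delta_1\Delta_2;\mathcal G]\to0$, while $\mathbf E[\Delta_1^2;\mathcal G]$ is bounded. The units are exchangeable, so (20) follows.

*Step 2: the equations.* Pass to a subsequence along which $(\hat\theta,\hat F)$ converges in law. Choose a point $(\theta,F^*)$ in the support of the limit, and note that $n=\nabla f(F^*)$. A diagonal argument gives events of probability at least $1/N$, contained in $\mathcal G$, on which $(\hat\theta,\hat F)\to(\theta,F^*)$. We can also require that any prescribed finite list of the averages (20) converge to their $\nu_\theta$-values on these events.

Integration by parts in the posterior gives two exact identities:

$$\bar m_a-h_a=\sigma^2J^T\langle u'\rangle_a,\qquad\frac{\hat V_a}{\sigma^2}=1+\frac1N\sum_i{\rm Cov}_a(z_i,u_i'). \tag{23}$$

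In the limit, the second becomes $V_a/\sigma^2=1-V_a\lambda_a$. Multiply the first by $h^T/N$ and by $\bar m^T/N$, and use (14). This yields

$$P-\Lambda=\sigma^2P(nG-\lambda),\qquad Q-P^T=\sigma^2\big[Q(nG-\lambda)+VG\big].$$

Together these are the equations (10), so $\theta$ is a saddle point.

*Step 3: the event $\mathcal E$.* Include in the list the functions $|\langle u_i'\rangle_a-g_a(\xi_i,\langle z_i\rangle_a)|^2$, whose $\nu_\theta$-averages vanish. By (23), $\bar m_a$ then solves (15) up to an error of norm $o(\sqrt N)$. The inverse map is 1-Lipschitz, so $|m_a-\bar m_a|=o(\sqrt N)$.

Include also the functions of condition 3, evaluated at $z=J\bar m$. By the Lipschitz and growth bounds following (8), their averages change by $o(1)$ on $\mathcal G$ when $\bar m$ is replaced with $m$. Thus $\mathcal E(\theta,\delta_N)$ holds for some $\delta_N\to0$. ∎

### D. The exponent

**Theorem 1.** *Assume (U), let $f$ be admissible, and suppose that $\Lambda_\mu\to\Lambda\succ0$. Then*

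$$\lim_{N\to\infty}\frac1N\ln\Xi_f(\mu)=\max_{\theta\ \text{solving (10)}}\big[\Psi+f(F)-n\cdot F\big]. \tag{24}$$

*If $f$ has bounded and continuous second derivatives, the maximum is attained at a saddle point with $n=\nabla f(F)$. In particular, for $n_a\ge0$ summing to one, $N^{-1}\ln\mathbb E\prod_aZ(\mu_a)^{n_a}$ converges to the largest value of $\Psi$ among the saddle points with these replica numbers.*

*Proof.* By (6) and Proposition 1, the lower limit is at least the bracket in (24) at every saddle point.

Let $f$ be smooth, and apply Proposition 2 to a subsequence that realizes the upper limit. The event it provides carries a fraction at least $1/N$ of the integral (6), and that integral is at least $e^{-CN}$. The second assertion of Proposition 1 then forces $F^*=F$. The first assertion bounds the upper limit by the bracket at $\theta$. This proves the theorem for smooth $f$.

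For general $f$, convolve with a smooth probability density supported in $[-\epsilon,\epsilon]^k$. The result $f_\epsilon$ is admissible, has bounded second derivatives, and satisfies $|f_\epsilon-f|\le\epsilon$. The maximizers $\theta_\epsilon$ just constructed lie in a fixed compact set. Any limit point as $\epsilon\to0$ solves (10) and attains (24). ∎

**Theorem 2.** *Assume (U), let $k=2$, and suppose that $\Lambda_\mu\to\Lambda\succ0$. The error probability of the ideal observer, averaged over the weights, satisfies*

$$\lim_{N\to\infty}-\frac1N\ln P_{\rm err}(\mu_1,\mu_2)=D(\Lambda):=-\max\big\{\Psi(\theta):\ \theta\text{ solves (10) and }F_1=F_2\big\}. \tag{25}$$

*The function $D$ extends continuously to all $\Lambda\succeq0$, and $N^{-1}\ln P_{\rm err}+D(\Lambda_\mu)\to0$ uniformly for bounded $\Lambda_\mu$.*

*Proof.* Apply Theorem 1 with $f=\min$. When $F_1=F_2$, the bracket in (24) equals $\Psi$. It therefore suffices to show that $F_1=F_2$ at a limit point $\theta$ of the $\theta_\epsilon$.

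Suppose that $F_1<F_2$; the other case is symmetric. Then $\nabla f_\epsilon=(1,0)$ near $F$ for small $\epsilon$, so $n=(1,0)$. In this case $B=1$. Differentiating $\int e^{\psi_1}dp_0=1$ twice in $\omega_1$ gives $G_{11}=\lambda_1$. The first column of $H$ is thus $(\sigma^{-2},0)^T$, and (10) gives

$$P_{11}=\Lambda_{11},\qquad d_1=\sigma^2-V_1,\qquad\det(HV)=V_1/\sigma^2 .$$

By (12) and (13), $\Psi=0$. Now apply Theorem 1 to $f(x)=x_2$, for which $\Xi_f=1$. It gives $0\ge\Psi+F_2-F_1>0$, a contradiction.

The continuous extension and the uniformity follow from the equicontinuity (5). ∎

For the threshold-linear units (2), the average (9) is explicit. With $\Sigma_a=\sigma_\delta^2+V_a$, and with $\Phi$ the standard normal distribution function,

$$B=E_{\omega\sim\mathcal N(0,Q)}\Bigg[\prod_{a}\Phi\Big(-\frac{\xi^0+\omega_a}{\sqrt{\Sigma_a}}\Big)^{n_a}+\int_0^\infty\prod_a\gamma_{\Sigma_a}(\xi-\xi^0-\omega_a)^{n_a}\,d\xi\Bigg].$$

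## V. Approach to the ceiling

We return to the stimuli (1), with $K\ge2$ fixed. Let $I_N$ be the mutual information between the label $s$ and the outputs, averaged over the weights and the tuning variables. The angle is not revealed to the observer. When $\kappa=0$, $I_N$ is the whole information considered in [1].

For an angle difference $\Delta$, let $x_\Delta=(\mu_1(0,1),\mu_1(\Delta,2))^T$ be the pair of mean rates of one input unit. The Cramér rate function of $x_\Delta x_\Delta^T$ is

$$\mathcal I_\Delta(\Lambda)=\sup_{T=T^T}\big[{\rm tr}(T\Lambda)-\ln E\,e^{x_\Delta^TTx_\Delta}\big].$$

**Theorem 3.** *Under (U),*

$$\lim_{N\to\infty}-\frac1N\ln(\ln K-I_N)=\min_{\Delta\in[0,2\pi]}\ \min_{\Lambda\succeq0}\big[\mathcal I_\Delta(\Lambda)+D(\Lambda)\big].$$

*Proof.* Put $\bar Z_s=\int Z(\mu(\vartheta,s))\,d\vartheta/2\pi$. The averaged error probability $e_N$ for the label is the average of $K^{-1}(\sum_s\bar Z_s-\max_s\bar Z_s)$. This expression lies between $K^{-1}\min(\bar Z_1,\bar Z_2)$ and $K^{-1}\sum_{s<s'}\min(\bar Z_s,\bar Z_{s'})$. By symmetry, $e_N$ is within constant factors of the average of $\min(\bar Z_1,\bar Z_2)$.

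The patterns are $C\sqrt N$-Lipschitz in $\vartheta$. On $\mathcal G$, therefore, $\ln Z$ is $CN$-Lipschitz in $\vartheta$. It follows that $\bar Z_s$ is within a factor $CN$ of the maximum of $Z$ over a grid of $N$ equally spaced angles. The event $\mathcal G^c$ is negligible by Lemma 1.

The minimum of two maxima is the maximum, over pairs of grid points, of the minima. The law of the tuning variables is invariant under shifts of the angle. Hence, up to polynomial factors, $e_N$ equals

$$\max_{\Delta\ \text{in the grid}}\ E_{\rm tuning}\,P_{\rm err}\big(\mu(0,1),\mu(\Delta,2)\big).$$

For fixed $\Delta$, the Gram matrix of these two patterns is an average of $N$ bounded independent copies of $x_\Delta x_\Delta^T$. Theorem 2, Cramér's theorem and Varadhan's lemma [9] show that the average decays at the rate $\min_\Lambda[\mathcal I_\Delta(\Lambda)+D(\Lambda)]$. By (5), this rate is continuous in $\Delta$ and the convergence is uniform.

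Finally, the entropy of a distribution is at least one minus its largest probability. Together with Fano's inequality, this gives

$$e_N\le\ln K-I_N\le e_N\ln(eK/e_N).$$

Since $e_N\ge e^{-CN}$, the two bounds have the same exponential rate. ∎

Two limits show how the result relates to the earlier picture.

**Few output units.** Fix $\Lambda\succ0$ and let $r\to0$. The maximizers constructed above stay in a compact set, so $G$ and $\lambda$ are $O(r)$. By (10) and (13),

$$V_a=\sigma^2+O(r),\qquad P=\Lambda+O(r),\qquad Q^\perp=\sigma^4G+O(r^2),\qquad d_a=Q^\perp_{aa}+O(r^2).$$

Hence $\Psi=r\ln B+O(r^2)$ and $F_a=r\,\nu(\psi_a)+O(r^2)$. Let $B_0(n)$ be (9) evaluated at $V_a=\sigma^2$ and $Q=\Lambda$. In the limit, the condition $F_1=F_2$ makes $n$ a stationary point of the convex function $\ln B_0$ on the simplex. Therefore

$$D(\Lambda)/r\longrightarrow-\min_n\ln B_0(n).$$

This is the Chernoff distance for one unit that receives the input noise as additional private noise, in agreement with the law for independent cells [3]. At finite $r$, equations (10) account for the fact that this noise is shared.

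**Strong signals.** Del Prete and Treves also asked whether discrete discrimination survives transmission better than information about a continuous variable. For the averaged error at strong signals, it does not. Take the units (2), and let $\Lambda=\alpha^2\Lambda_0$ with $\Lambda_0\succ0$. Let $\phi$ be the angle between the two patterns.

The exponent at the input, $|\mu_1-\mu_2|^2/(8N\sigma^2)$, grows as $\alpha^2$. At the output, couple the two responses by using the same noise. Then $2P_{\rm err}$ is at least the probability that all units are silent for both patterns. Given the input noise, the units are independent, so

$$D(\Lambda)\le-r\ln\Pr\Big(\xi^0+\chi_a+\sqrt{\sigma^2+\sigma_\delta^2}\;\zeta_0\le0\ \text{ for }a=1,2\Big),$$

where $\chi\sim\mathcal N(0,\Lambda)$ and $\zeta_0\sim\mathcal N(0,1)$ are independent. As $\alpha\to\infty$, the right side tends to $r\ln[2\pi/(\pi-\phi)]$. The transmitted fraction of the exponent therefore tends to zero.

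The transmitted fraction of the Fisher information stays positive. Take a continuous parameter along which $\mu'\perp\mu$, and consider the statistic $\sum_i(J\mu')_i\xi_i$, with its coefficients held fixed. Its mean has derivative $\sum_i(J\mu')_i^2\Pr(\xi_i>0\,|\,J)$. By the Poincaré inequality, its variance is at most $(\sigma^2\|J\|^2+\sigma_\delta^2)|J\mu'|^2$.

The vector $J\mu'$ is independent of $J\mu$, the row norms of $J$ tend to one, and $\|J\|\to1+\sqrt r$. By the Cramér–Rao inequality, the output retains asymptotically at least the fraction

$$\frac{r\,q^2\sigma^2}{\sigma^2(1+\sqrt r)^2+\sigma_\delta^2}$$

of the input Fisher information $|\mu'|^2/\sigma^2$. Here $q$ is the fraction of active output units, which tends to $1/2$ at strong signals.

## VI. Discussion

Replica symmetry does describe the approach of the averaged information to its ceiling, in the fully connected model with log-concave units. The replicas must be distributed differently from those in [1]. Two stimuli compete, each carries a fraction of one replica, and the fractions are fixed by the equality of the two likelihoods.

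The rigorous results closest to this model concern typical values of the free energy. They include the formula for the information per unit in generalized linear models [10] and its extension to several layers [11]. They also include the solution of perceptrons with concave potentials [12–14] and replica symmetry for log-concave Gibbs measures [15]. An accuracy of $o(N)$ in such typical values does not determine an exponentially small error probability.

Fractional moments of a single partition function were analysed for mean field spin glasses in [16], and replica predictions for large deviations in linear regression appear in [17]. For minimizers of an empirical risk, the Kac–Rice method gives annealed counts and exponential upper bounds [18,19]. We are not aware of an earlier exact discrimination exponent for a nonlinear random layer with shared input noise at finite $M/N$.

Several ideas in the proof are borrowed.

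- The change of variables (15) is the Kac–Rice computation [18,19], in a case where the critical point is unique.
- Taking moments conditionally on a solution of mean field equations follows Bolthausen [20].
- Using many nearly orthogonal replicas to improve concentration is due to Subag [21].
- Step 1 of Proposition 2 adapts the cavity method [13] and the Gaussian limit for random projections [22].
- Lemma 2 is a one-dimensional functional relative of the Gaussian (B)-theorem [23], and in particular of Ammari's version, which allows translations of a non-symmetric convex set [24].

The main restriction is the average over the disorder, which can be dominated by rare weight matrices. By Markov's inequality, a typical network has error probability at most $e^{-N(D(\Lambda)-o(1))}$. Its true exponent may be larger, and we have not determined it. Nor have we proved that (10) has a unique solution for given $n$; if there are several, (25) selects among them. Diluted connections and a threshold in the input units fall outside the proof, because they break the rotation invariance on which it relies.
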